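# THE LARGEST GAIN FROM DERIVATIVES OF SMOOTH FUNCTIONS IN PERIODIC FUNCTION-ON-FUNCTION REGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract:** A spiky coefficient function in a function-on-function regression can be estimated as a derivative of an auxiliary function that carries the smoothness penalty. We ask how much this can reduce the prediction error, relative to penalizing the coefficient function directly, when both estimators are optimally tuned. We consider Gaussian models in which the predictor is a periodic stationary process with a polynomially decaying spectrum, multiplied by a smooth positive amplitude. The coefficient function has a known finite rank and is nonsmooth in an arbitrary way. We obtain an explicit formula for the largest asymptotic gain, averaged geometrically over sample sizes. For a stationary predictor, it never exceeds $4/\pi$, and no smaller constant works for all spectra and orders. The gain can be arbitrarily large when the variance of the predictor has high narrow peaks. Even then, a smoothness penalty weighted by a power of this variance comes within the same factor $4/\pi$, without any differentiation.

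*Key words and phrases:* Asymptotic relative efficiency, auxiliary function, function-on-function regression, self-decomposability, smoothness regularization, spiky functional data

## 1. Introduction

The function-on-function (FOF) linear model relates a response curve $Y(t)$ to a centered predictor curve $X(s)$ through

$$Y(t)=\mathfrak U(t)+\int_0^1X(s)\mathfrak B(s,t)\,ds+\varepsilon(t),\qquad 0\le t\le1. \tag{1.1}$$

Luo and Qi (2017) fit (1.1) using a low-rank representation of $\mathfrak B$ and a smoothness penalty on its components. For spectra and chromatograms, $\mathfrak B$ may be far from smooth. Luo and Qi (2023) therefore write each component as the $d$th derivative of an auxiliary function, and move the penalty to that function. They report large improvements for spiky coefficients, and prove an error bound that requires less smoothness of $\mathfrak B$. However, a comparison of upper bounds does not show whether the actual error is smaller, or by how much.

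We study the following question. Over all nonsmooth coefficient functions, what is the largest ratio of the prediction error of the smoothing estimator ($d=0$) to that of the derivative estimator ($d\ge1$), when each uses its best penalty level?

We answer it for Gaussian models on the circle in which $\mathfrak B$ has a known finite rank and $X$ is an amplitude-modulated stationary process with a polynomial spectrum. The ratio need not converge, so we take its geometric mean over sample sizes on the logarithmic scale. The supremum of this mean depends on the amplitude through a single number $M\ge1$, which measures how peaked the variance of $X$ is. When $X$ is stationary, $M=1$ and the supremum is at most $4/\pi\approx1.27$. For the second-derivative penalty and a stationary predictor as rough as Brownian motion, it is about $1.12$. In these models, a large gain thus requires peaks in the predictor, however spiky the coefficient may be.

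Several lines of work are related. Natterer (1984) shows that an overly smooth penalty in a Hilbert scale preserves convergence rates over smoothness classes. Cai and Yuan (2012) and Sun et al. (2018) derive minimax prediction rates in functional regression, and Crambes and Mas (2013) expand the prediction error of a principal component estimator. Efficiency constants have been obtained for the maximum risk of splines (Carter, Eagleson and Silverman (1992)) and for kernel estimators of densities with jumps (van Eeden (1985)). Hansen (2005) compares kernel orders numerically over normal mixtures.

The closest results compare two estimators at every coefficient. Dhillon et al. (2013) show that principal component regression has at most four times the fixed-design risk of ridge regression. Wu et al. (2025) and Kim et al. (2026) give random-design comparisons up to unspecified constants. These results concern spectral filters of a single covariance matrix. Our two estimators are nonlinear in the response, and their penalties need not commute with the covariance. We find that no universal constant then exists, and we determine the best one for each predictor. The form of the question goes back to the efficiency bound of Hodges and Lehmann (1956).

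Section 2 describes the model and the estimators, and gives their first-order prediction errors. Section 3 determines the largest gain, and Section 4 discusses the scope of the results. All proofs are in the Supplementary Material that follows.

## 2. FOF Regression with a Periodic Predictor

### 2.1. Model and optimal representation

We identify the endpoints of the domain of $s$, as in Comte and Johannes (2010). Let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ be the norm and inner product of $L_2$, and let $f[j]$ be the $j$th Fourier coefficient of $f$. The operator $\Lambda$ multiplies $f[j]$ by $\langle j\rangle=\max(1,|j|)$. For real $r$, $H^r$ is the periodic Sobolev space with norm $\|\Lambda^rf\|$.

**Condition 1.** *$X(s)=w(s)X_0(s)$, where $w$ is positive and infinitely differentiable on the circle, and $X_0$ is a centered stationary Gaussian process. The covariance operator $\Sigma_0$ of $X_0$ multiplies $f[j]$ by $\nu_j>0$, and $|j|^\alpha\nu_j$ has a finite positive limit for some $\alpha>1$. The noise $\varepsilon$ is a centered Gaussian element of $L_2$, independent of $X$, with an injective covariance operator.*

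**Condition 2.** *$\mathfrak B(s,t)=\sum_{k=1}^K\varphi_k(s)\zeta_k(t)$ has rank $K<\infty$, with $\varphi_k\in H^{-\alpha/2}$ and $\zeta_k\in L_2$. At least one $\varphi_k$ is not infinitely differentiable on the circle.*

Define $T\varphi=\Sigma_0^{1/2}(w\varphi)$, so that $\mathrm{Var}\int X\varphi=\|T\varphi\|^2$. The requirement $\varphi_k\in H^{-\alpha/2}$ says only that this variance is finite. It permits jumps, infinitely many peaks, and point masses.

Put $\theta_k=T\varphi_k$. We use the optimal representation of $\mathfrak B$, in which the $\zeta_k$ are orthonormal and the $\theta_k$ are orthogonal, with squared norms $\sigma_1^2\ge\cdots\ge\sigma_K^2>0$. Let $\Pi$ be the orthogonal projection onto $\mathcal V=\mathrm{span}\{\theta_k\}$, and let $\varsigma^2=\sum_k\mathrm E\langle\varepsilon,\zeta_k\rangle^2$.

### 2.2. Estimation procedure

Fix integers $m\ge1$ and $0\le d\le m$. An auxiliary function $\phi\in H^m$ receives the penalty

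$$P(\phi)=\int_0^1\phi(s)^2ds+\int_0^1\tau_d(s)\{D^m\phi(s)\}^2ds,$$

where $\tau_d$ is a fixed positive infinitely differentiable periodic weight. Luo and Qi (2023) use $m=2$ and a constant weight, and write $d_1$ for $d$. Because a periodic derivative has mean zero, we retain a constant term by setting $D_d\phi=D^d\phi+\int\phi$ for $d\ge1$, and $D_0\phi=\phi$.

Let $(X_i,Y_i)$, for $1\le i\le n$, be independent observations from (1.1), and let $Z_i(\phi)=\int(X_i-\overline X)D_d\phi$. For $k=1,\ldots,K$, the first step takes $\widehat\phi_k$ to be any solution to

$$\max_\phi\frac{\|n^{-1}\sum_iZ_i(\phi)(Y_i-\overline Y)\|^2}{n^{-1}\sum_iZ_i(\phi)^2+\lambda P(\phi)}, \tag{2.1}$$

$$\text{s.t.}\quad \frac1n\sum_iZ_i(\phi)^2=1\quad\text{and}\quad\sum_iZ_i(\phi)Z_i(\widehat\phi_l)=0\ \text{ for }l<k.$$

For $d_2\in\{0,1,2\}$, the second step solves

$$\min_{\mu,\xi_1,\ldots,\xi_K}\ \frac1n\sum_i\Big\|Y_i-D^{d_2}\mu-\sum_kZ_i(\widehat\phi_k)D^{d_2}\xi_k\Big\|^2+\kappa\|D^2\mu\|^2+\kappa\sum_k\|D^2\xi_k\|^2. \tag{2.2}$$

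No periodicity is imposed in $t$. The prediction at a new curve is $Y_{\rm pred}=D^{d_2}\widehat\mu+\sum_k(\int X_{\rm new}D_d\widehat\phi_k)D^{d_2}\widehat\xi_k$. The smallest excess error available to the estimator of order $d$ is

$$\mathcal E_d(n)=\inf_{\lambda>0,\ \kappa>0,\ d_2}\mathrm E\big[\|Y_{\rm pred}-Y_{\rm new}\|^2\mid\text{data}\big]-\mathrm E\|\varepsilon\|^2 .$$

The infimum is taken after the data are observed, so no cross-validation rule for these parameters can do better.

### 2.3. Asymptotic results

Let $A$ be the positive self-adjoint operator on $L_2$ such that $P(\phi)=\|A^{1/2}TD_d\phi\|^2$. Put $S_\lambda=(I+\lambda A)^{-1}$ and

$$R_d(n)=\inf_{0<\lambda\le1}\Big\{\sum_{k=1}^K\|(I-\Pi)(I-S_\lambda)\theta_k\|^2+\frac{\varsigma^2}{n}\,\mathrm{tr}\,S_\lambda^2\Big\}. \tag{2.3}$$

**Theorem 1.** *Under Conditions 1 and 2, $\mathcal E_d(n)/R_d(n)\to1$ in probability, for each $0\le d\le m$. The same holds if $d_2$ is fixed.*

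Theorem 2 of Luo and Qi (2023) gives an upper bound of order $n^{-1/2}$ under moment conditions. Under our stronger distributional assumptions, Theorem 1 goes further in three ways. First, it identifies the error itself, including its constant. Second, it covers all values of $\lambda$, including those that nearly interpolate the data. Third, it requires neither distinct $\sigma_k^2$ nor a square integrable $\mathfrak B$.

The projection $I-\Pi$ appears because the second step undoes any shrinkage within $\mathcal V$. If $\mathcal V$ were spanned by eigenfunctions of $A$, the bias term in (2.3) would vanish. The nonsmoothness in Condition 2 excludes this case.

## 3. Gain from Differentiation

### 3.1. The largest gain

Fix $1\le d\le m$. We define the gain and the average gain as

$$G_n=\frac{R_0(n)}{R_d(n)},\qquad \overline G=\limsup_{N\to\infty}\exp\Big\{\frac1{\log N}\sum_{n=1}^N\frac{\log G_n}{n}\Big\}.$$

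By Theorem 1, $\mathcal E_0(n)/\mathcal E_d(n)=G_n\{1+o_P(1)\}$. The average gives equal weight to each order of magnitude of $n$, and equals $\lim G_n$ whenever the limit exists.

Let $p=\alpha+2m$ and $q=p-2d$. Define two probability densities on the circle and their largest ratio by

$$h_0\propto(w^2/\tau_0)^{1/p},\qquad h_d\propto(w^2/\tau_d)^{1/q},\qquad M=\max_s\frac{h_d(s)}{h_0(s)}\ge1.$$

These densities describe where the two estimators spend their degrees of freedom. They are analogous to the inverse local bandwidth of a spline (Silverman (1984)). Finally, let

$$g(y)=\Gamma(1+y)\Gamma(2-y)=\frac{\pi y(1-y)}{\sin\pi y},\qquad -1<y<2,$$

$$G(\rho,M)=\Big\{\frac{g(\rho/p)}{g(\rho/q)}\Big\}^{1/(1+\rho)}\Big\{M\,\frac{g(1/p)}{g(1/q)}\Big\}^{\rho/(1+\rho)},\qquad G^*(M)=\sup_{0<\rho<2q}G(\rho,M).$$

**Theorem 2.** *Suppose that Conditions 1 and 2 hold.*

*(a). We have $\overline G\le G^*(M)$. Without averaging, $\limsup_nG_n\le\frac94M^{2q/(2q+1)}$.*

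*(b). Suppose that $\varphi_k[j]=\{c_k+o(1)\}j^{-\gamma}e^{-2\pi \mathrm ijs_0}$ as $j\to+\infty$, where the complex constants $c_k$ are not all zero. If $\rho=2\gamma+\alpha-1$ lies in $(0,2q)$, then*

$$G_n\to G\big(\rho,\,h_d(s_0)/h_0(s_0)\big).$$

*Consequently, the supremum of $\overline G$ over all $\mathfrak B$ satisfying Condition 2 is exactly $G^*(M)$.*

*(c). If every $\varphi_k$ belongs to $H^{q-\alpha/2}$, then $G_n\to0$.*

Part (b) describes a single spike at $s_0$, with $\gamma=0,1,2$ for a point mass, a jump, and a kink, respectively. By part (a), no arrangement of spikes at different locations and scales can exceed the supremum over single spikes.

### 3.2. Stationary and spiky predictors

**Corollary 1.** *Suppose that Conditions 1 and 2 hold and $\tau_d$ is constant.*

*(a). $G^*(M)\le(4/\pi)M^{2q/(2q+1)}$. The exponent cannot be reduced, and the supremum of $G^*(1)$ over $\alpha$, $m$, and $d$ is $4/\pi$.*

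*(b). If $\tau_0$ is also constant and $v(s)=\mathrm{Var}X(s)/\max_{s'}\mathrm{Var}X(s')$, then*

$$M=\int_0^1v^{1/p}ds\Big/\int_0^1v^{1/q}ds.$$

*In particular, $\overline G\le4/\pi$ for a stationary predictor, whereas $G^*(M)$ is unbounded as $w$ varies.*

*(c). If instead $\tau_0(s)=\{\mathrm{Var}X(s)\}^{-2d/q}$, then $\overline G\le4/\pi$ and $\limsup_nG_n\le9/4$, for every $w$.*

With constant weights, $h_d\propto v^{1/q}$ is more concentrated than $h_0\propto v^{1/p}$. Differentiation therefore moves degrees of freedom toward the peaks of the predictor. This helps when the spikes of $\mathfrak B$ lie on those peaks, and hurts when they lie on a low baseline. Part (c) shows that this reallocation accounts for all of the average gain, up to the factor $4/\pi$.

Table 1 evaluates Theorem 2 for the usual penalty and $\alpha=2$, as for a periodic Ornstein–Uhlenbeck process. For a nonconstant amplitude, the first three columns of values are multiplied by $\{h_d(s_0)/h_0(s_0)\}^{\rho/(1+\rho)}$.

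Table 1. Limiting gains for $m=2$, $\alpha=2$, constant weights, and a stationary predictor. The last column is a numerical evaluation of $G^*(1)$.

| $d$ | Point mass ($\rho=1$) | Jump ($\rho=3$) | Kink ($\rho=5$) | Largest average gain |
|---|---|---|---|---|
| 1 | 1.048 | 1.020 | 0.962 | 1.048 |
| 2 | 10/9 | 0.822 | 0 | 1.120 |

## 4. Conclusion

For periodic Gaussian predictors satisfying Condition 1 and nonsmooth coefficients of known finite rank, we have found the largest average gain from differentiating a smooth auxiliary function. It depends only on the orders, the weights, and the spectral exponent and variance function of the predictor. It can therefore be assessed without observing any response.

The results are asymptotic, keep the weights fixed, and use exactly $K$ components. They do not cover boundary effects, discretely observed curves, or the infinitely smooth predictors in the first two simulations of Luo and Qi (2023). We have not shown that cross-validation attains $\mathcal E_d(n)$, and we do not claim that the constant $9/4$ for the unaveraged gain is sharp.

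## Supplementary Material

The letters $c$ and $C$ denote positive constants that may change from line to line. In Sections S1–S3, $0\le d\le m$ is fixed, $q=\alpha+2m-2d>1$, and $h=h_d$.

### S1. Properties of the operator $A$

We have

$$A=\{(TD_d)^{-1}\}^*\{I+(-1)^mD^m\tau_dD^m\}(TD_d)^{-1}.$$

The middle factor is elliptic and positive definite. Thus each factor is an isomorphism between Sobolev spaces of every index, and $A:H^{r+q}\to H^r$ is an isomorphism for all $r$. Its form $a(f,f')=\langle A^{1/2}f,A^{1/2}f'\rangle$ has domain $\mathcal H=H^{q/2}$.

The operator $\Sigma_0^{-1/2}$ differs from a multiple of $\Lambda^{\alpha/2}$ by an operator that is compact from $H^{r+\alpha/2}$ to $H^r$. Moreover, taking the commutator of $\Lambda^r$, $D^m$, or $D_d^{-1}$ with a smooth function lowers its order by one. It follows that $A-c\,\tau_dw^{-2}\Lambda^q$ is compact from $H^q$ to $L_2$, for some $c$. Absorbing a constant into $\lambda$, we assume that

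$$A-h^{-q}\Lambda^q:H^q\to L_2\quad\text{is compact}. \tag{S.1}$$

This changes the upper limit for $\lambda$ in (2.3), which is immaterial for large $n$ by the next lemma. Write $S=S_\lambda$, $x=\lambda^{-1/q}$, and

$$b_k=(I-S)\theta_k,\qquad B=\sum_k\|b_k\|^2,\qquad B^\perp=\sum_k\|(I-\Pi)b_k\|^2.$$

**Lemma S1.** *The space $\mathcal V$ is invariant under neither $A$ nor any $S_\lambda$. On any bounded range of $\lambda>0$, we have $\mathrm{tr}\,S\asymp\mathrm{tr}\,S^2\asymp x$ and $B^\perp\asymp B$. As $\lambda\to0$, $B\asymp\lambda^2$ if $\mathcal V\subset H^q$. Otherwise, $\lambda^2=o(B)$ and $B^\perp/B\to1$.*

*Proof.* An invariant $\mathcal V$ would be spanned by eigenfunctions of $A$. These lie in every $H^r$, so all $\varphi_k=T^{-1}\theta_k$ would be infinitely differentiable, contrary to Condition 2. In particular, the continuous function $B^\perp$ of $\lambda$ is positive. By the min-max principle, the $j$th eigenvalue of $A$ is of order $j^q$, which gives the trace bounds.

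If $\mathcal V\subset H^q$, then $b_k/\lambda\to A\theta_k$, and some $(I-\Pi)A\theta_k$ is nonzero. Otherwise, $B/\lambda^2\to\infty$ by monotone convergence. In that case, $\langle f,b_k\rangle=\lambda\langle Af,S\theta_k\rangle=o(B^{1/2})$ for $f\in H^q$. Hence $b_k/B^{1/2}\to0$ weakly, and $\|\Pi b_k\|^2=o(B)$. ∎

Because $B\to0$ as $\lambda\to0$, we have $R_d(n)\to0$. The minimizers in (2.3) therefore satisfy $x\to\infty$ and $x/n\to0$, and $nR_d(n)\to\infty$.

### S2. Proof of Theorem 1

By Helmert's transformation, the centered sums of products in (2.1) and (2.2) are uncentered sums over $n-1$ independent observations with $\mathfrak U=0$. Changing the divisor to $n-1$ only rescales the tuning parameters and the components. Because $R_d(n-1)/R_d(n)\to1$, we work with these observations and rename their number $n$.

For $f\in\mathcal H+\mathcal V$, let $z_i(f)=\int X_iT^{-1}f$. These scores are jointly Gaussian with covariance $\langle f,f'\rangle$. Define

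$$\langle f,f'\rangle_n=\frac1n\sum_iz_i(f)z_i(f'),\qquad Q(f,f')=\langle f,f'\rangle_n+\lambda a(f,f'),\qquad |f|_\lambda^2=\|f\|^2+\lambda a(f,f),$$

$$\mathcal Nf=\frac1n\sum_iz_i(f)\varepsilon_i,\qquad \widehat{\mathcal C}f=\sum_k\langle f,\theta_k\rangle_n\zeta_k+\mathcal Nf,\qquad \mathcal Cf=\sum_k\langle f,\theta_k\rangle\zeta_k.$$

Because $\widehat{\mathcal C}f=n^{-1}\sum_iz_i(f)Y_i$, almost surely for all large $n$ we have $\|\widehat{\mathcal C}f\|\le C\|f\|_n$ for all $f$.

The functions $\widehat f_k=TD_d\widehat\phi_k$ are orthonormal for $\langle\cdot,\cdot\rangle_n$, and successively maximize $\|\widehat{\mathcal C}f\|^2/Q(f,f)$. Denote the maxima by $\widehat\sigma_k^2$. The Lagrange equations are

$$\langle\widehat{\mathcal C}f,\widehat{\mathcal C}\widehat f_k\rangle=\widehat\sigma_k^2Q(f,\widehat f_k)+\sum_{l<k}c_{lk}\langle f,\widehat f_l\rangle_n,\qquad f\in\mathcal H. \tag{S.2}$$

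Taking $f=\widehat f_l$ in the $k$th equation and $f=\widehat f_k$ in the $l$th gives

$$c_{lk}=(\widehat\sigma_l^2-\widehat\sigma_k^2)\,\lambda a(\widehat f_l,\widehat f_k).$$

Let $\widehat\Pi$ be the $L_2$-projection onto $\widehat{\mathcal V}=\mathrm{span}\{\widehat f_k\}$. Whatever the second step, the excess error is at least

$$\Delta(\lambda)=\sum_k\|(I-\widehat\Pi)\theta_k\|^2.$$

The two projections have the same rank, so $\|\widehat\Pi-\Pi\|^2\le\Delta/\sigma_K^2$.

We use the following consequence of Koltchinskii and Lounici (2017, Corollary 2). For $n$ independent centered Gaussian vectors with covariance $S$, where $\|S\|\le1$, and for $y\ge1$, the sample covariance is within $C\max(\sqrt\varrho,\varrho)$ of $S$ in operator norm with probability at least $1-e^{-y}$. Here $\varrho=(\mathrm{tr}\,S+y)/n$. Take $y=x$. For any deterministic sequence $\lambda\to0$, with probability tending to one,

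$$|\langle f,f'\rangle_n-\langle f,f'\rangle|\le C\max\{(x/n)^{1/2},x/n\}\,|f|_\lambda|f'|_\lambda\qquad\text{for all }f,f'\in\mathcal H. \tag{S.3}$$

Steps 1–4 concern the range $1/\delta_n\le x\le\delta_nn$, where $\delta_n\to0$ slowly enough that it contains a minimizer of (2.3). In these steps, $o$ and $O$ are in probability and uniform over this range. We write $|f|=|f|_\lambda$ and $r^2=B+x/n=o(1)$.

**Step 1: Uniform bounds.** Let $(s_j,\psi_j)$ be the eigenpairs of $S$, and put $\eta_k=\sum_js_j\langle\mathcal N\psi_j,\zeta_k\rangle\psi_j$. Then $\langle f,\eta_k\rangle+\lambda a(f,\eta_k)=\langle\mathcal Nf,\zeta_k\rangle$. We claim that, uniformly over $f,f'\in\mathcal H$,

$$\langle f,f'\rangle_n=\langle f,f'\rangle+o(1)|f||f'|,\qquad\langle f,b_k\rangle_n=\langle f,b_k\rangle+o(r)|f|,\qquad\|\mathcal Nf\|=O(r)|f|, \tag{S.4}$$

$$\sum_k\|(I-\Pi)(b_k-\eta_k)\|^2=B^\perp+\frac{\varsigma^2}{n}\mathrm{tr}\,S^2+o(r^2). \tag{S.5}$$

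The first claim follows from (S.3) at the smallest $\lambda$, because $|f|_\lambda$ increases with $\lambda$. For the second, at a fixed $\lambda$,

$$\mathrm E\sup_{|f|=1}|\langle f,b_k\rangle_n-\langle f,b_k\rangle|^2\le3\|b_k\|^2\,\mathrm{tr}\,S/n.$$

For the other two, condition on the noises. We may assume that $n^{-1}\sum_i\|\varepsilon_i\|^2\le C$ and $n^{-1}\sum_{i,k}\langle\varepsilon_i,\zeta_k\rangle^2\to\varsigma^2$. The $\mathcal N\psi_j$ are then independent and identically distributed centered Gaussian elements. The sum $\sum_js_j\|\mathcal N\psi_j\|^2$ bounds $\sup_{|f|=1}\|\mathcal Nf\|^2$ and has mean $O(x/n)$. The sum $\sum_k\|\eta_k\|^2$ has mean $\{\varsigma^2+o(1)\}\mathrm{tr}\,S^2/n$. Both have variance $O(x/n^2)$. In addition, $\mathrm E\|\Pi\eta_k\|^2=O(1/n)$ and $\mathrm E\langle(I-\Pi)b_k,\eta_k\rangle^2=O(B/n)$.

By Markov's inequality, for any fixed tolerance, the last three claims fail at a given $\lambda$ with probability $O(x/n+1/x)$. These probabilities sum to $O(\delta_n/\epsilon)$ over a geometric grid with ratio $1+\epsilon$.

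To pass between grid points, use $S_\lambda-S_{\lambda'}=(1-\lambda/\lambda')S_\lambda(I-S_{\lambda'})$. This shows that $b_k$ changes by $O(\epsilon)\|b_k\|$ in the norm $|\cdot|$, and $\eta_k$ changes by $O(\epsilon)\|\eta_k\|$ in $L_2$. The norm $|\cdot|$ and the traces change by factors $1+O(\epsilon)$. Letting $\epsilon\to0$ proves the claims. They also give $|\eta_k|=O(r)$.

**Step 2: Consistency.** Because $\theta_k=S\theta_k+b_k$ and $|Su|\le\|u\|$, (S.4) gives $\widehat{\mathcal C}f=\mathcal Cf+o(1)|f|$. Choose a unit vector $u\in\mathrm{span}\{\theta_1,\ldots,\theta_k\}$ such that $Su$ satisfies the $k-1$ orthogonality constraints. Testing with $Su$ shows that $\widehat\sigma_k^2\ge\sigma_k^2-o(1)$.

Because $\widehat\sigma_k^2Q(\widehat f_k,\widehat f_k)=\|\widehat{\mathcal C}\widehat f_k\|^2=O(1)$, we obtain $|\widehat f_k|=O(1)$. The $\widehat f_k$ are therefore orthonormal in $L_2$ up to $o(1)$, and

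$$\sum_k\widehat\sigma_k^2\{1+\lambda a(\widehat f_k,\widehat f_k)\}=\sum_k\|\mathcal C\widehat f_k\|^2+o(1)=\sum_k\sigma_k^2-\Delta+o(1).$$

Hence $\widehat\sigma_k^2-\sigma_k^2$, $\lambda a(\widehat f_k,\widehat f_k)$, $c_{lk}$, and $\Delta$ are all $o(1)$. The matrix with entries $m_{jk}=\langle\widehat{\mathcal C}\widehat f_k,\zeta_j\rangle$ satisfies $\sum_km_{jk}m_{j'k}=\langle\theta_j,\theta_{j'}\rangle+o(1)$, so it and its inverse are $O(1)$.

**Step 3: Linearization.** Let $t_j=S\theta_j+\eta_j$. The identity $\lambda a(f,S\theta_j)=\langle f,b_j\rangle$ and (S.4) give

$$Q(f,t_j)=\langle\widehat{\mathcal C}f,\zeta_j\rangle+o(r)|f|,\qquad\lambda a(f,t_j)=O(r)|f|.$$

The parts of $\widehat{\mathcal C}f$ and $\widehat{\mathcal C}\widehat f_k$ orthogonal to all $\zeta_j$ come from $\mathcal N$, so they contribute $O(r^2)|f|$ to (S.2). Let $\omega=\max_l\sup_{|f|=1}|\lambda a(f,\widehat f_l)|$. In (S.2), substitute $\langle f,\widehat f_l\rangle_n=Q(f,\widehat f_l)-\lambda a(f,\widehat f_l)$. Because $Q(f,f)=\{1+o(1)\}|f|^2$, we obtain

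$$\Big|\widehat\sigma_k^2\widehat f_k+\sum_{l<k}c_{lk}\widehat f_l-\sum_jm_{jk}t_j\Big|=o(r+\omega). \tag{S.6}$$

Solving for the $\widehat f_k$ gives $\omega=O(r)+o(\omega)$, and hence $\omega=O(r)$. Solving for the $t_j$ then gives $v_j\in\widehat{\mathcal V}$ with $|v_j-t_j|=o(r)$.

Now $\theta_j=t_j+b_j-\eta_j$ and $\|\widehat\Pi-\Pi\|=o(1)$, so

$$e_j:=(I-\widehat\Pi)\theta_j=(I-\Pi)(b_j-\eta_j)+o(r)\quad\text{in }L_2.$$

By (S.5) and Lemma S1,

$$\Delta(\lambda)=\{1+o(1)\}\big(B^\perp+\varsigma^2\,\mathrm{tr}\,S^2/n\big). \tag{S.7}$$

**Step 4: The upper bound.** Let $\lambda$ minimize (2.3), and let $\kappa\to0$. The range of $D^{d_2}$ is dense in $L_2$, so (2.2) tends to ordinary least squares for every $d_2$. The limiting intercept is the mean of the original responses, with squared error $O(1/n)=o(r^2)$. In the present coordinates, the limiting slope is

$$\sum_k\widehat f_k\otimes\widehat{\mathcal C}\widehat f_k=\sum_j\widehat\Pi\theta_j\otimes\zeta_j+\sum_k\widehat f_k\otimes\Big\{\sum_j\langle\widehat f_k,e_j\rangle_n\zeta_j+\mathcal N\widehat f_k\Big\}.$$

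The norms $|\cdot|$ and $\|\cdot\|$ are uniformly equivalent on $\widehat{\mathcal V}$. Thus $|e_j-b_j|\le|S\theta_j-v_j|+|v_j-\widehat\Pi\theta_j|=O(r)$. Because $\langle\widehat f_k,e_j\rangle=0$, (S.4) gives $\langle\widehat f_k,e_j\rangle_n=o(r)$.

The value of $\lambda$ is deterministic, so $\|\mathcal NS\theta_j\|=O(n^{-1/2})$. By (S.6), $\|\mathcal N\widehat f_k\|=O(n^{-1/2}+r^2)=o(r)$. The excess error is therefore $\Delta+o(r^2)=\{1+o(1)\}R_d(n)$.

**Step 5: Large penalties.** Fix $\delta>0$. We show that $\liminf_n\inf_{x\le1/\delta}\Delta>0$ almost surely.

By the strong law in Hilbert space, $\langle\cdot,\cdot\rangle_n\to\langle\cdot,\cdot\rangle$ and $\widehat{\mathcal C}\to\mathcal C$ uniformly on bounded subsets of $\mathcal H$. The operator $\mathcal C$ is injective on the $K$-dimensional space $S_1\mathcal V$. Testing in this space gives $\widehat\sigma_k^2\ge c/(1+\lambda)$, so $\lambda\widehat\sigma_k^2$ is bounded away from zero. Because $\lambda\widehat\sigma_k^2a(\widehat f_k,\widehat f_k)\le C$, the $\widehat f_k$ are bounded in $\mathcal H$.

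Suppose that $\Delta\to0$ along a subsequence of sample sizes and such penalties. Along a further subsequence, $\widehat f_k\to f_k$ weakly in $\mathcal H$ and strongly in $L_2$, and the $f_k$ form an orthonormal basis of $\mathcal V$.

Take $f\in\mathcal H$ orthogonal to $\mathcal V$. Then $f^{(n)}=f-\sum_l\langle f,\widehat f_l\rangle_n\widehat f_l$ tends to $f$ in $\mathcal H$, and (S.2) gives

$$\lambda\widehat\sigma_k^2\,a(f^{(n)},\widehat f_k)=\langle\widehat{\mathcal C}f^{(n)},\widehat{\mathcal C}\widehat f_k\rangle\to0.$$

Thus $a(f,f_k)=0$. It follows that $a(f,f_k)=a(\Pi f,f_k)$ for all $f\in\mathcal H$, so $f_k\in H^q$ and $Af_k\in\mathcal V$. This contradicts Lemma S1.

**Step 6: Small penalties.** Fix $\delta>0$. We show that $\inf_{x\ge\delta n}\Delta$ is bounded away from zero. All statements in this step hold with probability tending to one.

The scores of the first $4n$ eigenfunctions of $A$ form an $n\times4n$ standard Gaussian matrix. Its smallest singular value is at least $\sqrt n/2$ (Davidson and Szarek (2001, Theorem II.13)). Hence every vector in $\mathbb R^n$ is the score vector of some $f$ with

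$$a(f,f)\le Cn^q\|f\|_n^2. \tag{S.8}$$

Write $y_i=\langle Y_i,\zeta_1\rangle=z_i(\theta_1)+\varepsilon_{i1}$ and $\varsigma_1^2=\mathrm E\varepsilon_{i1}^2>0$. For every $f\in\mathcal H$,

$$\widehat\sigma_1^2\ge2\langle\widehat{\mathcal C}f,\zeta_1\rangle-Q(f,f)=\frac1n\sum_iy_i^2-\Big[\frac1n\sum_i\{y_i-z_i(f)\}^2+\lambda a(f,f)\Big].$$

Take $f=f'+f''$, where $f'\in\mathcal H$ is fixed, and $f''$ satisfies (S.8) and has scores $\epsilon\,\varepsilon_{i1}$. The square root of the bracket is at most

$$\|\theta_1-f'\|+\varsigma_1\{(1-\epsilon)^2+C\delta^{-q}\epsilon^2\}^{1/2}+o_P(1).$$

Choose $\epsilon>0$ small, and then $f'$ close to $\theta_1$. This gives $c_0>0$ such that $\widehat\sigma_1^2\ge\sigma_1^2+c_0$ for all $x\ge\delta n$.

The maximizer $\widehat f_1$ has the smallest penalty among functions with its scores, so $a(\widehat f_1,\widehat f_1)\le Cn^q$. Let $u=\Pi\widehat f_1$, and suppose that $\Delta\le\sigma_K^2/2$. Then $\|\widehat f_1-u\|\le C\Delta^{1/2}\|u\|$.

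For a constant $L\ge1$, put $\lambda'=(Ln)^{-q}$ and $u'=S_{\lambda'}u$. Uniformly over $u\in\mathcal V$, the quantities $\|u-u'\|^2$, $\|u-u'\|_n^2$, and $\lambda'a(u',u')$ are $o_P(1)\|u\|^2$. Applying (S.3) at $\lambda'$ to $\widehat f_1-u'$ gives

$$\|\widehat f_1-u\|_n\le CL^{(1-q)/2}+\{C(L\Delta)^{1/2}+o_P(1)\}\|u\|,$$

where $C$ does not depend on $L$. We also have $\|\widehat f_1\|_n=1$, $\|u\|_n=\{1+o_P(1)\}\|u\|$, and

$$\widehat\sigma_1\le\|\widehat{\mathcal C}\widehat f_1\|\le\{\sigma_1+o_P(1)\}\|u\|+C\|\widehat f_1-u\|_n.$$

Because $q>1$, we can choose $L$ large and then $c_1>0$ small so that $\Delta\le c_1$ forces $\widehat\sigma_1^2<\sigma_1^2+c_0$. Hence $\Delta>c_1$ for all $x\ge\delta n$.

By Steps 5 and 6, for each fixed $\delta$, the probability that $\Delta\ge R_d(n)$ for all $x\notin[1/\delta,\delta n]$ tends to one. The same is then true for some slowly decreasing sequence $\delta_n\to0$. Together with (S.7) and Step 4, this proves the theorem. ∎

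### S3. Localization

We compare $A$ with convolution operators by the classical method of freezing coefficients. Take smooth real functions $\chi_1,\ldots,\chi_J$ with $\sum_l\chi_l^2=1$, where $\chi_l$ is supported in an arc of length $2/J$ centered at $l/J$. Let $\Psi_q(y)=\{y^q/(1+y^q)\}^2$. For real $x,n>0$, define

$$\widetilde B_d(x)=\sum_{k,l,j}|(\chi_l\theta_k)[j]|^2\,\Psi_q\Big(\frac{\langle j\rangle}{x\,h_d(l/J)}\Big),\qquad\widetilde R_d(n)=\inf_{x>0}\Big\{\widetilde B_d(x)+\frac{2\varsigma^2g(1/q)\,x}{n}\Big\}.$$

The weights $|(\chi_l\theta_k)[j]|^2$ do not depend on $d$. This allows us to compare two orders even though their operators do not commute.

**Lemma S2.** *If $\mathcal V\not\subset H^q$, then $\limsup_n|\log\{R_d(n)/\widetilde R_d(n)\}|\le C/J$ for all large $J$.*

*Proof.* Put $A_l=h(l/J)^{-q}\Lambda^q$, $S^{(l)}=(I+\lambda A_l)^{-1}$, and $E_l=A_l\chi_l-\chi_lA$. By (S.1), $E_l$ is the sum of $\{h(l/J)^{-q}-h^{-q}\}\chi_l\Lambda^q$ and a compact operator from $H^q$ to $L_2$. By Ehrling's inequality, the compact part applied to $f$ has norm at most $\epsilon\|Af\|+C_\epsilon\|f\|$, for any $\epsilon>0$. Because $h^{-q}$ is Lipschitz,

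$$\sum_l\|E_lf\|^2\le CJ^{-2}\|Af\|^2+C_J\|f\|^2, \tag{S.9}$$

where $C$ does not depend on $J$. Multiplying on the left by $I+\lambda A_l$ verifies the identity

$$\chi_lS=S^{(l)}\chi_l+\lambda S^{(l)}E_lS. \tag{S.10}$$

For the bias, (S.10) gives $\chi_lb_k=(I-S^{(l)})\chi_l\theta_k-\lambda S^{(l)}E_lS\theta_k$. Take the root of the sum of squared norms over $k$ and $l$. Using (S.9), $\lambda AS\theta_k=b_k$, and $\lambda^2=o(B)$, we obtain

$$|B^{1/2}-\widetilde B_d(x)^{1/2}|\le\{C/J+o(1)\}B^{1/2}\qquad\text{as }x\to\infty.$$

For the variance, $\mathrm{tr}\,S^2=\sum_l\|\chi_lS\|_{\rm HS}^2$, in terms of Hilbert–Schmidt norms. Because $S^{(l)}$ is a convolution and $\int_0^\infty(1+y^q)^{-2}dy=g(1/q)$,

$$\sum_l\|S^{(l)}\chi_l\|_{\rm HS}^2=\sum_l\|\chi_l\|^2\|S^{(l)}\|_{\rm HS}^2\sim2g(1/q)\,x\sum_l\|\chi_l\|^2h(l/J).$$

The last sum is $1+O(1/J)$. By (S.9),

$$\sum_l\|\lambda S^{(l)}E_lS\|_{\rm HS}^2\le CJx\,(J^{-2}+C_J\lambda^2).$$

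Letting $x\to\infty$ and then $J\to\infty$ shows that $\mathrm{tr}\,S^2\sim2g(1/q)x$. Finally, $B^\perp\sim B$, and the near-minimizers in both $R_d(n)$ and $\widetilde R_d(n)$ satisfy $x\to\infty$. The lemma follows. ∎

### S4. Proof of Theorem 2

We now have $d\ge1$, so the estimators of orders $0$ and $d$ have exponents $p$ and $q<p$, respectively.

**Part (c).** Here $\mathcal V\subset H^q$, so $R_d(n)\asymp n^{-2q/(2q+1)}$ by Lemma S1. For order zero, split $\theta_k$ at the frequency $x=\lambda^{-1/p}$. Apply $\|(I-S)f\|\le\lambda\|Af\|$ to the low frequencies and $\|(I-S)f\|\le\|f\|$ to the rest. By dominated convergence,

$$B\le C\sum_{k,j}|\theta_k[j]|^2\min\{1,(\langle j\rangle/x)^{2p}\}=o(x^{-2q}).$$

Taking $x=\epsilon n^{1/(2q+1)}$ with $\epsilon$ arbitrarily small gives $R_0(n)=o\{R_d(n)\}$.

**Part (a).** By part (c), we may assume that $\mathcal V\not\subset H^q$, and hence $\mathcal V\not\subset H^p$. By Lemma S2, it suffices to prove both bounds for $\widetilde R_0/\widetilde R_d$ with $J$ fixed.

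*A mixture representation.* Let $U$ be the ratio of independent gamma variables with shapes one and two and a common scale. Then $\mathrm P(U>y)=(1+y)^{-2}$ and $\mathrm EU^y=g(y)$, and

$$\Psi_q(y)=\mathrm P(yU^{1/q}>1).$$

The logarithm of a gamma variable is self-decomposable (Shanbhag and Sreehari (1977)). That is, for each $c\in(0,1)$, it has the law of $c$ times itself plus an independent variable. The same then holds for $\log U$. Taking $c=q/p$ gives a positive variable $W$, independent of $U$, such that $U^{1/q}$ has the law of $U^{1/p}W$. Therefore,

$$\Psi_q(y)=\mathrm E\,\Psi_p(yW),\qquad\mathrm EW^\rho=\frac{g(\rho/q)}{g(\rho/p)}\quad\text{for }-q<\rho<2q.$$

Because $h_d\le Mh_0$ and $\Psi_q$ is increasing,

$$\widetilde B_d(x)\ge\mathrm E\,\widetilde B_0(Mx/W). \tag{S.11}$$

Fix $\rho\in[0,2q)$, and put

$$u=\frac\rho{1+\rho},\qquad L=\frac{g(1/q)}{Mg(1/p)}\cdot\frac{W^{1+\rho}}{\mathrm EW^\rho}.$$

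Then $g(1/q)x=\mathrm E\{L\,g(1/p)Mx/W\}$ and $\mathrm EL^u=1/G(\rho,M)$. Combine the first identity with (S.11), and minimize inside the expectation. This gives

$$\widetilde R_d(n)\ge\mathrm E\,\widetilde R_0(n/L)\qquad\text{for all }n>0. \tag{S.12}$$

*Averaging over sample sizes.* Let $\mathrm E^*$ denote expectation under the law with density $L^u/\mathrm EL^u$, and let $\ell=\log L$. Then $\mathrm E^*\ell^2<\infty$, because $W$ has finite moments of all orders near $\rho$.

Put $F(y)=-\log\widetilde R_0(e^y)$. Because $\widetilde R_0(n)$ is nonincreasing and $n\widetilde R_0(n)$ is nondecreasing, $F$ is nondecreasing and 1-Lipschitz. The right side of (S.12) equals $\mathrm E^*\{L^{-u}\widetilde R_0(n/L)\}/G(\rho,M)$. By Jensen's inequality,

$$\log\frac{\widetilde R_0(e^y)}{\widetilde R_d(e^y)}\le\log G(\rho,M)+\mathrm E^*\{u\ell-F(y)+F(y-\ell)\}.$$

For $y_0>0$,

$$\int_0^{y_0}\{F(y)-F(y-\ell)\}dy=\int_{y_0-\ell}^{y_0}F-\int_{-\ell}^0F,$$

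which differs from $\ell\{F(y_0)-F(0)\}$ by at most $\ell^2$. Take $y_0=\log N$, and put $u_N=\{F(\log N)-F(0)\}/\log N\in[0,1]$. We obtain

$$\frac1{\log N}\int_1^N\log\frac{\widetilde R_0(n)}{\widetilde R_d(n)}\,\frac{dn}n\le\log G(\rho,M)+(u-u_N)\,\mathrm E^*\ell+\frac{\mathrm E^*\ell^2}{\log N}. \tag{S.13}$$

Choose a subsequence along which the left side tends to its upper limit and $u_N\to u_\infty$. If $u_\infty<2q/(2q+1)$, choose $\rho$ so that $u=u_\infty$.

Otherwise, $u\le u_\infty$ for every $\rho$, and it suffices to find $\rho$ with $\mathrm E^*\ell\ge0$. The function $\vartheta(\rho)=\log\mathrm EW^\rho$ is convex, vanishes at zero, and tends to infinity as $\rho\uparrow2q$. Thus $\vartheta'(\rho)\ge\vartheta(\rho)/\rho$, and

$$\mathrm E^*\ell-\log\frac{g(1/q)}{Mg(1/p)}=(1+\rho)\vartheta'(\rho)-\vartheta(\rho)\ge\frac{\vartheta(\rho)}\rho\to\infty.$$

In both cases, the upper limit of the left side of (S.13) is at most $\log G^*(M)$, where $\rho=0$ is covered by continuity. The logarithm in the integrand is Lipschitz in $\log n$, so the integral differs from the corresponding sum by $O(1)$. Letting $J\to\infty$ proves $\overline G\le G^*(M)$.

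*The unaveraged bound.* For all $y,z>0$,

$$\Psi_p(yz^{-1/q})\le\min(1,y^q/z)^2\le(1+1/z)^2\,\Psi_q(y).$$

Hence $\widetilde B_0(z^{1/q}Mx)\le(1+1/z)^2\widetilde B_d(x)$, and

$$\frac{\widetilde R_0(n)}{\widetilde R_d(n)}\le\max\Big\{(1+1/z)^2,\ z^{1/q}M\frac{g(1/p)}{g(1/q)}\Big\}.$$

The function $g$ is log-convex and symmetric about $1/2$, with $g(1/2)=\pi/4$ and $g(0)=g(1)=1$. Together with $\sin\pi y\le\pi(1-y)$, this gives $\max(\pi/4,y)\le g(y)\le1$ on $[0,1]$. Consequently, $2^y/g(y)\le2^{\pi/4}\cdot4/\pi<9/4$ on this interval. With $z=2M^{-q/(2q+1)}$, both terms in the maximum are at most $\frac94M^{2q/(2q+1)}$.

**Part (b).** Multiplication by a smooth function $\chi$ preserves the assumed form of the Fourier coefficients, and replaces $c_k$ with $\chi(s_0)c_k$. This follows from the convolution formula and dominated convergence, because $\chi[j]$ decays faster than any power. Applying this to $w$ and then to $\chi_l$ gives

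$$\sum_k|(\chi_l\theta_k)[j]|^2=\{C_0\chi_l(s_0)^2+o(1)\}\,|j|^{-1-\rho},$$

where $C_0>0$ does not depend on $d$, $l$, or $J$. Because $\rho<2q$, we have $\mathcal V\not\subset H^q$, and Lemma S2 applies to both orders.

Next, $\int_0^\infty y^{-1-\rho}\Psi_q(y)dy=\mathrm EU^{\rho/q}/\rho=g(\rho/q)/\rho$. Convergence of Riemann sums gives

$$x^\rho\widetilde B_d(x)\to\frac{2C_0}\rho\,g(\rho/q)\sum_l\chi_l(s_0)^2h_d(l/J)^{-\rho}.$$

Minimizing over $x$, and then letting $J\to\infty$ in Lemma S2, we obtain

$$R_d(n)\sim C_1\,g(\rho/q)^{1/(1+\rho)}\Big\{\frac{g(1/q)}{n\,h_d(s_0)}\Big\}^{\rho/(1+\rho)},$$

where $C_1$ depends only on $C_0$, $\rho$, and $\varsigma^2$. The same formula holds for $R_0(n)$, with $p$ and $h_0$ in place of $q$ and $h_d$. Their ratio is the stated limit.

For each $\rho\in(0,2q)$, the rank-one coefficient with $\varphi_1(s)=\sum_{j\ge1}j^{-\gamma}\cos2\pi j(s-s_0)$ satisfies Condition 2. Choosing $s_0$ to maximize $h_d/h_0$ gives $\overline G=G(\rho,M)$, which proves the last assertion. ∎

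### S5. Proof of Corollary 1

(a) We have $g\ge\pi/4$ everywhere, $g\le1$ on $[0,1]$, and $g$ increases on $[1,2)$. Thus $g(y)/g(y')\le4/\pi$ whenever $0\le y\le y'<2$. Applying this to both ratios in $G(\rho,M)$ gives the bound.

The exponent cannot be reduced, because $G(\rho,M)=G(\rho,1)M^{\rho/(1+\rho)}$ for every $\rho<2q$. For $\alpha=2$ and $d=m\to\infty$, we have $q=2$ and $G(1,1)=g(1/p)/g(1/2)\to4/\pi$.

(b) The variance of $X(s)$ is proportional to $w(s)^2$. Hence $h_d/h_0=v^{1/q-1/p}\int v^{1/p}/\int v^{1/q}$, which is largest where $v=1$. If $v$ takes values in $[\epsilon^q,1]$ and equals $\epsilon^q$ outside an arc of length $\epsilon$, then $M\ge\epsilon^{q/p-1}/2$. This is unbounded as $\epsilon\to0$.

(c) Because $p=q+2d$, we have $h_0\propto(w^{2+4d/q})^{1/p}=w^{2/q}$. Thus $h_0=h_d$ and $M=1$, and the bounds follow from part (a) and Theorem 2. ∎
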